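\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}

\begin{document}

\title{A short proof of stability for centralised random access with multiple departure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the random access model of Foss, Turlikov and Grankin, where a successfully transmitted message takes away all messages within a distance $r>0$ of it. We prove, by a single one-step estimate, that centralised protocols with a positive success probability in every non-empty state are stable for an arbitrary i.i.d.\ input. The original proof needed the input to vanish with positive probability. Further, we examine the two decentralised results that were announced without proof. For ternary feedback, we prove that a finite logarithmic moment yields a stable protocol, unless exactly one message arrives in every slot. For the announced class of binary-feedback protocols, we show that a logarithmic moment is not sufficient, while a finite positive mean is.
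\end{abstract}

\section{Introduction}

Sensors that are placed close to each other tend to have the same news. Once one of them has reached the receiver, the others may drop their reports. Foss, Turlikov and Grankin \cite{FTG} built this effect into the slotted random access model of \cite{Tsy,Cap}. Without it, adaptive ALOHA protocols can cope only with input rates up to $e^{-1}$; see \cite{Haj,Mih} for ternary feedback and \cite{FHT,Che} for ``success-nonsuccess'' feedback. With it, there is no such threshold.

The main theorem of \cite{FTG} (Theorem 1 there) says that centralised protocols are stable if a slot brings no arrivals with positive probability. Its proof cuts the space into small cells and waits for a run of successes, with no arrivals, that clears them all. Partitions and returns to the empty state are used for another spatial model in \cite{BBL}. For a general input, \cite{FTG} only indicates a much longer argument based on renovation theory.

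We keep the cells of \cite{FTG} and the classical Doeblin condition, and add one observation: \emph{arrivals do no harm if they fall into a cell that is already occupied}. So, whatever the input, the number of cells occupied just after the departures can go down in every slot. This gives the theorem and its extension together, in a few lines, with no separate treatment of regeneration times or aperiodicity. The proof is in Section \ref{sec:centr}.

Theorem 2 of \cite{FTG} states that stable decentralised protocols exist under a logarithmic moment condition. It is given without proof, and we know of no published one. In Section \ref{sec:decentr}, which is not needed for the main theorem, we prove its ternary part for all inputs but one, for which it fails. The binary part cannot be proved as stated. We give a counterexample, and prove it for inputs with a finite positive mean.

\section{The Model and the Protocols}

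We follow \cite{FTG}. Messages live on a sphere of unit area, and $r>0$ is fixed throughout. Let $X_n$ be the finite configuration of messages at the start of slot $n\ge0$, and $N_n=|X_n|$. Each of them attempts transmission with probability $p_n$, independently of the others. The slot is \emph{empty}, a \emph{success} or a \emph{collision} if there are no attempts, one attempt or several attempts, respectively. Any slot other than a success is a \emph{failure}.

A success removes the transmitted message and all messages within Euclidean distance $r$ of it, and a failure removes nothing. Write $Z_n$ for the configuration that remains. Then
$$
X_{n+1}=Z_n+Y_n,
$$
where the batch $Y_n$ consists of $\xi_n$ independent uniform points and is independent of all that precedes it. The $\xi_n$ are i.i.d.\ copies of a random variable $\xi$ with values in $\{0,1,2,\ldots\}$.

In the centralised class ${\cal A}_1$, one takes $p_n=c/N_n$ with a constant $c>0$. This formula needs a convention for $N_n\le c$. None is given in \cite{FTG}, but the proof there rests on the inequality
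\begin{equation}\label{b}
b:=\inf_{i\ge1}\PP(\text{success in slot } n\mid N_n=i)>0 .
\end{equation}
We therefore let $p_n$, for $1\le N_n\le c$, be any function of $N_n$ that leaves a success possible. Then \eqref{b} holds, since $c(1-c/i)^{i-1}\to ce^{-c}$. This includes the rule $p_n=\min(1,c/N_n)$ with $c<2$. The same rule with $c\ge2$ is covered by a remark in Section \ref{sec:centr}.

In the class ${\cal A}_2$ (ternary feedback), there are constants $0<c_1<1<c_2$, and $p_{n+1}$ equals $c_1p_n$ after a collision, $p_n$ after a success and $\min(1,c_2p_n)$ after an empty slot.

In the class ${\cal A}_3$ (binary feedback), there are a constant $C>0$ and positive functions $h(x)\uparrow\infty$ and $\varepsilon(x)\downarrow0$. The users share a number $K_n\ge1$ and toss a fair coin $I_n$ in each slot. They use $p_n=(1-\varepsilon(K_n))/K_n$ if $I_n=0$, and $p_n=1/K_n$ if $I_n=1$. After a failure, $K_{n+1}=K_n+C$. After a success, $K_{n+1}=K_n+h(K_n)$ if $I_n=0$, and $K_{n+1}=\max(K_n-h(K_n),1)$ if $I_n=1$.

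The underlying Markov chain is $X_n$, $(X_n,p_n)$ or $(X_n,K_n)$, respectively, and $P$ denotes its kernel. A protocol is \emph{stable} if this chain has a unique stationary distribution $\pi$ and converges to it in total variation from every initial state. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $x^+=\max(x,0)$.

\section{Stability: Centralised Protocols}
\label{sec:centr}

We use Doeblin's theorem \cite[Theorem 16.2.4]{MT}: if $P^j(x,\cdot)\ge\delta\nu(\cdot)$ for all $x$, with $\delta>0$ and a probability measure $\nu$, then there is a unique stationary distribution $\pi$, and $\|P^n(x,\cdot)-\pi\|\le(1-\delta)^{\lfloor n/j\rfloor}$ for all $x$ and $n$.

Partition the sphere into $M$ numbered \emph{cells}, each of diameter at most $r$ and of area at least some $s>0$. A success empties the cell of the transmitted message.

\begin{theorem}\label{T1}
For any distribution of $\xi$, every protocol in ${\cal A}_1$ is stable. Moreover, with $q=b\,\EE s^{\xi}>0$,
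$$
\sup_x\|P^n(x,\cdot)-\pi\|\le(1-q^M)^{\lfloor n/(M+1)\rfloor}.
$$
\end{theorem}

{\sc Proof.} Let $L_n\le M$ be the number of cells occupied by $Z_n$. Call the batch $Y_n$ \emph{aligned} if all its points lie in the first of these cells (in cell 1 if $Z_n=\emptyset$). Given the history up to $Z_n$, this has probability at least $\EE s^{\xi}$, and then $X_{n+1}$ occupies at most $\max(L_n,1)$ cells. Unless $X_{n+1}=\emptyset$, slot $n+1$ is a success with probability at least $b$, and this empties one of them. So, whatever the history,
\begin{equation}\label{step}
L_{n+1}\le(L_n-1)^+
\end{equation}
with probability at least $q$. Hence $\PP(Z_M=\emptyset)\ge q^M$. Since $X_{M+1}=Z_M+Y_M$ and $Y_M$ is independent of $Z_M$,
$$
P^{M+1}(x,\cdot)\ge q^M\,\PP(Y_0\in\cdot)\quad\text{for all }x,
$$
and Doeblin's theorem applies. \hfill$\Box$

\medskip
{\it Remark.} For the rule $p_n=\min(1,c/N_n)$ with $c\ge2$, we have $b=0$, so this case lies outside the proof in \cite{FTG}. If $\xi=0$ a.s., two messages collide forever and the rule is not stable. For any other input it is stable, because \eqref{step} may be obtained over blocks of $d=\lfloor c\rfloor+1$ slots.

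Indeed, fix $k\ge1$ with $\PP(\xi=k)>0$, and let each of $Y_n,\ldots,Y_{n+d-1}$ bring $k$ messages to the cell prescribed for $Y_n$. If $k=1$ and $Z_n=\emptyset$, each message leaves at once. Otherwise $N_{n+1}\ge2$. With two or more messages, a slot fails with probability at least $1/2$. So slots $n+1,\ldots,n+d-1$ all fail with probability at least $2^{1-d}$. Then $N_{n+d}>c$, and slot $n+d$ is a success with probability at least $\inf_{i>c}c(1-c/i)^{i-1}>0$. In either case, $L_{n+d}\le(L_n-1)^+$ with probability bounded away from zero, and the proof ends as before, with $Z_{Md}$ in place of $Z_M$.

\section{Stability: Decentralised Protocols}
\label{sec:decentr}

Now the success probability may be arbitrarily small, so we need the Foster criterion \cite[Theorems 11.3.4 and 13.3.3]{MT}. A chain is stable if there are a finite measurable function $f\ge0$, a measurable set $G$ and a probability measure $\nu$ such that
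\begin{itemize}
\item[(a)] $f$ and $Pf$ are bounded on $G$, and the drift $Pf-f$ is at most a negative constant outside $G$;
\item[(b)] for each large $j$ there is $\delta_j>0$ with $P^j(y,\cdot)\ge\delta_j\nu(\cdot)$ for all $y\in G$.
\end{itemize}
(By (a), $G$ is reached from every state. Then (b) shows that the chain is irreducible and aperiodic, and that $G$ is small.)

Two facts hold for any protocol. First, an aligned batch followed by a success gives \eqref{step}. So
\begin{equation}\label{clear}
\begin{gathered}
\text{$M$ consecutive successes, each preceded}\\
\text{by an aligned batch, end with $Z=\emptyset$.}
\end{gathered}
\end{equation}
Second, let the cells hold $n_1,\ldots,n_M$ messages, $N$ in total. Given a success, the transmitted message is uniform among these $N$. So the number $v$ of removed messages satisfies
\begin{equation}\label{mean}
\EE(v\mid\text{success})\ge\sum_i n_i^2/N\ge N/M .
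\end{equation}

\begin{theorem}\label{T2}
Assume that $\EE\log\max(1,\xi)<\infty$ and $\PP(\xi=1)<1$. Then the protocol in ${\cal A}_2$ with $c_1=1/2$ and $c_2=2$ is stable. If $\xi=1$ a.s., no protocol in ${\cal A}_2$ is stable.
\end{theorem}

A logarithmic test function was suggested in \cite{FTG}, and tracking $\log(Np)$ goes back to \cite{Haj}.

{\sc Proof.} Take logarithms to base 2 and let $\theta=2^{-35}/(6M)$. By dominated convergence, there is $m\ge16$ with $2\,\EE\log(1+\xi/m)\le\theta/4$. Put $U=N+m$ and
\begin{gather*}
f=\log U+\theta\,|\log(Up)|,\\
G=\{N<m,\ Up>1/4\}.
\end{gather*}

Split a step into the transmission, which changes $f$ by $\Delta$, and the arrivals, which add at most $2\log(1+\xi/m)$. A failure gives $\Delta\le\theta$. A success that removes $v$ messages lowers $\log U$ by at least $v/U$, so it gives $\Delta\le-v/(2U)$. Outside $G$ there are three cases.

1) $Up\le1/4$. The slot is empty with probability at least $1-Np\ge3/4$, and then $\Delta=-\theta$.

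2) $N\ge m$ and $Up\ge16$. Then $Np\ge8$. By Chebyshev's inequality, a collision has probability at least $1-Np/(Np-1)^2\ge3/4$, and then $\Delta=-\theta$.

3) $N\ge m$ and $1/4<Up<16$. Then $1/8<Np<16$ and $p\le1/2$, so a success has probability at least $Np\,4^{-Np}\ge2^{-35}$. By \eqref{mean} and $N\ge U/2$, we get $\EE\Delta\le\theta-2^{-35}/(4M)$.

In each case $\EE\Delta\le-\theta/2$, so the drift is at most $-\theta/4$. On $G$ we have $p>1/(8m)$, so $f$ and $Pf$ are bounded there. This proves (a).

To prove (b), fix $p_0$ and restrict $p$ to the invariant set of numbers in $(0,1]$ of the form $2^i$ or $2^ip_0$, with $i$ an integer. Then $(N,p)$ takes finitely many values on $G$. Choose $k\ne1$ with $\PP(\xi=k)>0$.

If $k=0$, prescribe no arrivals and the following slots: a collision if $p=1$ and $N\ge2$; successes until the system is empty; empty slots from then on. For large $j$, the state at time $j$ is $(\emptyset,1)$.

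If $k\ge2$, let $Y_0,\ldots,Y_{j-2}$ be aligned and of size $k$, so that $N\ge2$ after slot 0. After that slot, prescribe empty slots until $p=1$, one collision, and then successes up to slot $j-1$. By \eqref{clear}, for large $j$ the state at time $j$ is $(Y_{j-1},1/2)$.

For fixed $j$, the pair $(N,p)$ stays in a finite set along these paths, and each prescribed outcome has positive probability. This gives (b). The limit does not depend on $p_0$, because the stationary distribution obtained for $p_0=1$ is stationary for each restricted chain. Stability follows.

Finally, let $\xi=1$ a.s. The set $E=\{N=1,\ p=1\}$ is absorbing. To enter it from a state with $N\ge1$, the system must be emptied by a success, which leaves $p$ unchanged. So that state has $p=1$, and hence $N=1$. Thus $\{N\ge1\}\setminus E$ is absorbing too, and no common limit exists. \hfill$\Box$

\begin{theorem}\label{T3}
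(1) Let $\PP(\xi\ge i)=i^{-1/2}$ for $i=1,2,\ldots$. Then $\EE\log\xi<\infty$, but no protocol in ${\cal A}_3$ is stable.\\
(2) Assume that $0<\EE\xi<\infty$. Then the protocol in ${\cal A}_3$ with $h(x)=x$, $\varepsilon(x)=1/(2x)$ and any $C\ge(2M+1)\EE\xi+2$ is stable.
\end{theorem}

The choice $h(x)=x$ is allowed in \cite{FTG}, though not in the narrower class of \cite{FHT}, where $h(x)=o(x)$.

{\sc Proof.} (1) The logarithmic moment is finite because the tail is a power. Further,
$$
\PP\bigl(\max_{i<n}\xi_i<n^{3/2}\bigr)\le\exp(-n^{1/4}/2),
$$
so a.s.\ $\xi_0+\cdots+\xi_{n-1}\ge n^{3/2}$ for all large $n$. Take $K_0\ge2$ with $\varepsilon(K_0)\le1/2$, and condition on all the arrivals and coins. As long as there has been no success, $K_n=K_0+Cn$ and $1/(2K_n)\le p_n\le1/2$. So $N_np_n$ grows at least as a multiple of $\sqrt n$. The success probabilities $\sigma_n$ along this path satisfy
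$$
\sigma_n\le\min\bigl(1/2,\ 2N_np_ne^{-N_np_n}\bigr),
$$
and hence $\prod_n(1-\sigma_n)>0$. Thus, with positive probability, there is never a success and $N_n\to\infty$. The laws of $N_n$ are therefore not tight.

(2) Here a success doubles $K$ if $I=0$ and resets it to 1 if $I=1$. Put
\begin{gather*}
\Lambda=(2M+1)\EE\xi,\qquad \rho=\PP(\xi\ge1),\\
\beta=64(\Lambda+2)/\rho,\qquad m=(10\beta C)^2,
\end{gather*}
and let $H=\sqrt{K+m}$. Take $f=f_1+f_2$, where
\begin{align*}
f_1&=2MN+(N-K)^+,\\
f_2&=\beta\bigl(19H+(H-N)^+\bigr).
\end{align*}
Write $H'$ for the next value of $H$. The three kinds of change act as follows.
\begin{itemize}
\item Arrivals raise $f_1$ by at most $\Lambda$ on average, and do not raise $f_2$.
\item A failure does not raise $f_1$, and raises $f_2$ by at most $20\beta C/(2\sqrt m)=1$.
\item A success lowers $f_1$ by at least $N$ on average, by \eqref{mean} and $(2M+1)(1-1/M)\le2M-1$. It changes $f_2$ by at most $\beta(20H'-19H)$.
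\end{itemize}

Let $N\ge K+C$, with $N$ large. A failure lowers $f_1$ by $C$. A success changes $f$ on average by at most $-N+20\beta\sqrt{2N+m}\le-C$. So the drift is at most $\Lambda+1-C\le-1$.

Let $N<K+C$, with $K$ large, so that $N\le2K$. The success probability is at least
$$
\frac{N}{2K}\Bigl(1-\frac1K\Bigr)^{2K}\ge\frac{N}{32K}.
$$
For $N\ge1$, the ratio of its values for $I=0$ and $I=1$ is at most
$$
\Bigl(1+\frac1{2K(K-1)}\Bigr)^{2K}\le e^{1/(K-1)}\le\frac32 .
$$
So $\PP(I=0\mid\text{success})\le0.6$, and for large $K$
$$
\EE(H'\mid\text{success})\le0.6\sqrt2\,H+\sqrt{1+m}\le0.9H.
$$
Thus a success lowers $f$ by at least $\beta H$ on average. If $N>H-1$, then $N\ge H/2$, and the drift is at most
$$
\Lambda+1-\beta H^2/(64K)\le\Lambda+1-\beta/64\le-1.
$$
If $N\le H-1$, the arrivals that follow a failure lower $f_2$ by at least $\beta\rho$ on average, and the drift is at most $\Lambda+\max(1-\beta\rho,-\beta H)\le-1$.

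The remaining states form a set $G$ on which $N$ and $K$ are bounded, so (a) holds. For (b), fix $k\ge1$ with $\PP(\xi=k)>0$, and let $j\ge M+2$. Let $Y_0,\ldots,Y_{j-2}$ be aligned and of size $k$. Prescribe successes with $I=0$ in slots $1,\ldots,j-2$, and a success with $I=1$ in slot $j-1$. In these slots, $N\ge1$ and $K$ are bounded above, and $1/(2K)\le p\le1/2$. So the path has probability bounded away from zero on $G$. By \eqref{clear}, it ends in the state $(Y_{j-1},1)$. \hfill$\Box$

\section{Conclusions}

For centralised protocols, the stability theorem of \cite{FTG} follows from the one-step inequality \eqref{step} and needs no assumption on the law of the i.i.d.\ input (Theorem \ref{T1}). With ternary feedback, a finite logarithmic moment gives a stable protocol, except when $\xi=1$ a.s.\ (Theorem \ref{T2}). In the class ${\cal A}_3$, the estimate $K_n$ grows only linearly during collisions, and a logarithmic moment is not enough; a finite positive mean is (Theorem \ref{T3}). The exact condition for that class remains to be found.

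\begin{thebibliography}{9}

\bibitem{FTG}
S. Foss, A. Turlikov and M. Grankin (2017). Spatial random multiple access with multiple departure. \emph{IEEE International Symposium on Information Theory}, 2728--2731. arXiv:1704.07155.

\bibitem{Tsy}
B.S. Tsybakov and V.A. Mikhailov (1978). Free synchronous packet access in a broadcast channel with feedback. \emph{Problems of Information Transmission}, 14(4), 259--280.

\bibitem{Cap}
J. Capetanakis (1979). Tree algorithms for packet broadcast channels. \emph{IEEE Transactions on Information Theory}, 25(5), 505--515.

\bibitem{Haj}
B. Hajek and T. van Loon (1982). Decentralized dynamic control of a multiaccess broadcast channel. \emph{IEEE Transactions on Automatic Control}, 27(3), 559--569.

\bibitem{Mih}
V.A. Mikhailov (1988). Geometrical analysis of the stability of Markov chains in $R^n_+$ and its application to throughput evaluation of the adaptive random multiple access algorithm. \emph{Problems of Information Transmission}, 24(1), 47--56.

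\bibitem{FHT}
S. Foss, B. Hajek and A. Turlikov (2016). Doubly randomized protocols for a random multiple access channel with ``success-nonsuccess'' feedback. \emph{Problems of Information Transmission}, 52(2), 156--165.

\bibitem{Che}
M.G. Chebunin (2016). On ergodic algorithms in systems of multiple access with partial feedback. \emph{Siberian Electronic Mathematical Reports}, 13, 762--781.

\bibitem{BBL}
N. Bouman, S.C. Borst and J.S.H. van Leeuwaarden (2010). Stability of random admissible-set scheduling in spatially continuous wireless systems. arXiv:1012.3364.

\bibitem{MT}
S.P. Meyn and R.L. Tweedie (1993). \emph{Markov Chains and Stochastic Stability}. Springer, London.

\end{thebibliography}

\end{document}
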